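\documentclass[conference]{IEEEtran}

\usepackage{cite, amsmath, amssymb, amsthm, float, url}

\newcommand{\rate}{\operatorname{rate}}
\newcommand{\load}{\operatorname{load}}

\theoremstyle{definition}
\newtheorem{statement}{Statement}[section]
\newtheorem{property}[statement]{Property}
\newtheorem{notation}[statement]{Notation}
\newtheorem{theorem}[statement]{Theorem}
\newtheorem{assumption}[statement]{Assumption}
\newtheorem{observation}[statement]{Observation}
\newtheorem{sectionoverview}[statement]{Section Overview}

\begin{document}

\title{A short proof of the expected 2:1 oversubscription bound for Dragonfly+ networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ulmeanu, Raiciu and Dr\u{a}cea showed that the max-host Dragonfly+ topology with Valiant routing is at most 2:1 oversubscribed in expectation, for every global wiring and every traffic pattern in which no host sends or receives above line rate. Their proof lists the flows that cross a link, separately for each kind of link and each kind of path.

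We prove the same theorem without listing any flows. Cut each route in the middle. The first half is the beginning of a three-step random walk, and such walks put at most one unit of expected load on any link in each direction. The second half, read backwards, is distributed as the first half of a route between the same hosts in the opposite order, so the second halves add at most one more unit.

Under the same routing, the argument bounds the expected load by $\sigma+\rho$ when hosts send at most $\sigma$ and receive at most $\rho$ times the line rate. The earlier estimate was $2\max(\sigma,\rho)$.
\end{abstract}

\section{Introduction}\label{sec_intro}

Large clusters need networks that reach many hosts in few hops. The Dragonfly \cite{Dragonfly} does this by arranging its switches in groups and connecting every two groups directly. Dragonfly+ \cite{DragonflyPlus} keeps this global layer, and builds each group from a layer of leaf switches and a layer of spine switches.

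In the largest Dragonfly+ of a given radix, two groups share a single link, which cannot carry everything that their hosts may want to exchange. Valiant routing \cite{ValiantBrebner} relieves this link by sending packets through random intermediate groups. The detours consume bandwidth, including leaf-spine bandwidth when a packet has to change spines on the way. The oversubscription ratio measures this cost: it compares the largest load on a link between switches with the line rate of a host.

A ratio of 2:1 in expectation was given for permutation traffic in \cite{DragonflyPlus}. Ulmeanu, Raiciu and Dr\u{a}cea \cite{URD} found that the argument applies only to some permutations. They then proved the bound for all patterns in which each host sends and receives at most line rate \cite[Theorem IV.14]{URD}.

We give a simpler proof of their theorem, with the same topology, routing and traffic patterns. It uses one observation about a random walk and one symmetry, and it relies on no outside result. Bounding randomized routes by a forward walk and a backward walk is a known method \cite{SchapiraShahaf,Baral}, descended from the two-phase analysis in \cite{ValiantBrebner}. Our contribution is to notice that, once they are cut at their midpoints, all five types of Dragonfly+ route fit this method with a single walk and with no loss in the constant.

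Section \ref{sec_problem} sets up the model. Section \ref{sec_previous} reviews the earlier proofs and the ideas that we borrow. Section \ref{sec_proof} contains the new proof and its immediate consequences, and section \ref{sec_conclusion} concludes.

\section{Problem definition}\label{sec_problem}

We work in the model of \cite{URD}. The max-host Dragonfly+ with switch radix $2h$ consists of $h^2+1$ groups. Each group has $h$ leaves and $h$ spines, with a link from each of its leaves to each of its spines. A leaf serves $h$ hosts, and a spine holds $h$ global links, which lead to spines of other groups. Every two groups are joined by exactly one global link. The wiring, i.e. the choice of which spine holds which global link, is fixed and arbitrary.

\begin{notation}
A link consists of two one-way \emph{sub-links}, and $\bar e$ denotes the opposite of the sub-link $e$. A sub-link between switches is \emph{up} ($U$, leaf to spine), \emph{global} ($G$, spine to spine) or \emph{down} ($D$, spine to leaf). A host's own link carries only that host's traffic, so we leave it out: from now on, all sub-links are between switches.
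\end{notation}

\begin{assumption}[Traffic]\label{as_traffic}
Host $i$ sends to host $j$ at $\rate_{i,j}\ge 0$ times the line rate, and
\[
\sum_j \rate_{i,j}\le 1 \ \text{ for all } i, \qquad
\sum_i \rate_{i,j}\le 1 \ \text{ for all } j.
\]
\end{assumption}

\begin{assumption}[Valiant routing]\label{as_routing}
A packet from $i$ to $j$ travels as follows.
\begin{itemize}
\item If the hosts share a leaf, it turns around at that leaf.
\item If they share a group but not a leaf, it passes through a uniformly random spine of that group.
\item Otherwise, it leaves $i$'s group by a uniformly random one of the group's $h^2$ global links. If this leads to a third group, the packet next takes that group's link to $j$'s group. When the two global links are on different spines of the third group, it moves between them through a uniformly random leaf. On reaching $j$'s group, it descends to $j$'s leaf.
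\end{itemize}
\end{assumption}

The table below spells out the resulting routes from $i$ to $j$, with the probability of each individual route. These are the five path types of \cite[Section II]{URD}, whose names appear in the first column. The underlining is explained in notation \ref{not_halves}.

\begin{table}[H]
\centering
\begin{tabular}{|l|l|p{2.9cm}|l|}
\hline
\textbf{type} & \textbf{sub-links} & \textbf{one route for} & \textbf{prob.} \\ \hline
$L^2$ & none & the common leaf & $1$ \\ \hline
$L^4$ & $\underline{U}D$ & each spine of the common group & $1/h$ \\ \hline
$L^2GL^2$ & $\underline{UG}D$ & the link joining the hosts' groups & $1/h^2$ \\ \hline
$L^2G^2L^2$ & $\underline{UG}GD$ & each third group whose links to the hosts' groups share a spine & $1/h^2$ \\ \hline
$L^2GL^2GL^2$ & $\underline{UGD}UGD$ & each leaf of each remaining third group & $1/h^3$ \\ \hline
\end{tabular}
\end{table}

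\begin{notation}
Let $R_{i,j}$ be the random route from $i$ to $j$. No route repeats a sub-link, so the expected load of a sub-link $e$, in units of the line rate, is
\[
\load(e)=\sum_{i,j}\rate_{i,j}\,P(e\in R_{i,j}).
\]
\end{notation}

The 2:1 bound is the statement that $\load(e)\le 2$ for every $e$.

\section{Previous oversubscription proofs discussion}\label{sec_previous}

The original argument of \cite{DragonflyPlus} is examined in \cite[Section III]{URD}. According to that analysis, it needs a permutation in which every flow leaves its group and every group receives from at least two others.

The general proof in \cite[Section IV]{URD} fixes a sub-link and works out which pairs of hosts can use it. There are three cases for a global sub-link and three for a leaf-spine sub-link. They produce sums with up to four indices over ten auxiliary sets of groups. Three disjointness properties then allow the sums for each kind of link to be merged into two terms, each at most $1$. We keep two features of that proof: the final count $1+1$, and the symmetry between $\rate_{i,j}$ and $\rate_{j,i}$, which is used there to pass from a sub-link to its opposite. The link cases, the auxiliary sets and the disjointness properties all disappear.

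Outside Dragonfly+, the idea of charging one phase of a route to its sender and the other to its receiver goes back to Valiant and Brebner \cite{ValiantBrebner}. Zhang-Shen and McKeown \cite{ZhangShenMcKeown} apply it to a full mesh with bounded sending and receiving rates. That is in essence the bound for the global links, but it does not address the links inside a group. Closest to our method are Schapira and Shahaf \cite[Section 2]{SchapiraShahaf}, who bound the two phases of their own routing scheme by a random walk from the source and a reversed walk from the destination. Baral et al.\ \cite[Section 3.1]{Baral} likewise combine forward and backward packet spraying in reconfigurable networks.

\begin{observation}
In these schemes, the phases meet at a random node whose distribution is exactly or nearly the same for all pairs of endpoints. Under assumption \ref{as_routing}, by contrast, local packets stay in their group, the other packets never choose their own group as intermediate, and only some of them visit an intermediate leaf. Cutting at the midpoint turns each of these irregularities into an early stop of one and the same walk, and an early stop can only reduce load.
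\end{observation}

\section{Oversubscription short proof}\label{sec_proof}

\begin{notation}\label{not_halves}
If $R_{i,j}$ has $n$ sub-links, its \emph{head} $H_{i,j}$ consists of the first $\lceil n/2\rceil$ of them, and its \emph{tail} $T_{i,j}$ of the last $\lceil n/2\rceil$. The heads are underlined in the table.
\end{notation}

\begin{sectionoverview}
The head and the tail cover the route. We show that the heads put an expected load of at most $1$ on any sub-link, and obtain the same for the tails by reversing all routes.
\end{sectionoverview}

\subsection{Head Flow Expected Bound}

\begin{property}\label{prop_head}
Under assumptions \ref{as_traffic} and \ref{as_routing}, every sub-link $e$ satisfies
\[
\sum_{i,j}\rate_{i,j}\,P(e\in H_{i,j})\le 1.
\]
\end{property}

\begin{proof}
Let $X_i$ be the random walk that starts at $i$'s leaf and takes an up, a global and a down sub-link, in this order, each chosen uniformly among the $h$ available.

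Suppose that every host sends one unit of flow along its walk. At each of the three steps, a switch receives one unit on each of $h$ inputs and divides the total evenly among $h$ outputs, which therefore carry one unit each. Every sub-link belongs to just one of the steps, so
\begin{equation}\label{eq_walk}
\sum_i P(e\in X_i)=1.
\end{equation}

A packet from $i$ can take all its random choices from $X_i$. The first step gives a uniform spine, the first two steps give a uniform global link out of the group, and the third step gives a uniform leaf of the group reached. The packet ignores the choices that it does not need. Its head is then an initial segment of $X_i$, so $P(e\in H_{i,j})\le P(e\in X_i)$ for every $j$. By assumption \ref{as_traffic} and \eqref{eq_walk},
\[
\sum_{i,j}\rate_{i,j}P(e\in H_{i,j})
\le \sum_i P(e\in X_i)\sum_j\rate_{i,j}\le 1. \qedhere
\]
\end{proof}

\subsection{Tail Flow Expected Bound}

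\begin{property}\label{prop_tail}
Under assumptions \ref{as_traffic} and \ref{as_routing}, every sub-link $e$ satisfies
\[
\sum_{i,j}\rate_{i,j}\,P(e\in T_{i,j})\le 1.
\]
\end{property}

\begin{proof}
The last two columns of the table do not change when $i$ and $j$ are swapped. Thus the routes from $j$ to $i$ are the reversed routes from $i$ to $j$, with the same probabilities. Reversal turns tails into heads, so $P(e\in T_{i,j})=P(\bar e\in H_{j,i})$. Now apply property \ref{prop_head} to $\bar e$ and the transposed rate matrix, which also satisfies assumption \ref{as_traffic}.
\end{proof}

\subsection{Discussion}

\begin{theorem}[{\cite[Theorem IV.14]{URD}}]\label{thm_main}
Consider a max-host Dragonfly+ with any global wiring and the Valiant routing of assumption \ref{as_routing}. If every host sends and receives at most line rate, then the expected load on every global and leaf-spine sub-link is at most twice the line rate.
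\end{theorem}

\begin{proof}
We have $P(e\in R_{i,j})\le P(e\in H_{i,j})+P(e\in T_{i,j})$. Properties \ref{prop_head} and \ref{prop_tail} therefore give $\load(e)\le 1+1$.
\end{proof}

This completes the proof. The remaining statements concern its sharpness and its scope.

\begin{observation}
For $h\ge2$ and any wiring, some permutation attains the bound. Number the groups modulo $h^2+1$, and let the $t$-th host of each group $a$ send at line rate to the $t$-th host of group $a+1$. The sub-link from group $0$ to group $2$ carries an expected fraction $1/h^2$ of the $h^2$ units going from group $0$ to group $1$. It carries the same fraction of the $h^2$ units going from group $1$ to group $2$. Its expected load is therefore $2$.
\end{observation}

\begin{property}\label{prop_sigma_rho}
Keep the topology and routing of theorem \ref{thm_main}, but let each host send at most $\sigma$ and receive at most $\rho$ times the line rate. Then $\load(e)\le\sigma+\rho$ for every sub-link $e$.
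\end{property}

\begin{proof}
The proof of property \ref{prop_head} uses only the row sums of the rate matrix, and now gives $\sigma$. For the transposed matrix it gives $\rho$.
\end{proof}

This improves the estimate $2\max(\sigma,\rho)$ of \cite[Property IV.16]{URD} whenever $\sigma\ne\rho$. For an incast among all $N$ hosts, where $\sigma=1$ and $\rho=N-1$, the bound drops from $2(N-1)$ to $N$. The load offered to the receiver's own link is $N-1$.

The proof also does not need the four size parameters of a group to be equal, a condition used in \cite[Observation IV.15]{URD}.

\begin{property}
Let each group have $l$ leaves with $p$ hosts each, and $s$ spines with $h$ global links each. Suppose that there are $sh+1$ groups, every two of them joined by exactly one link. Route as in assumption \ref{as_routing}, choosing among $sh$ outgoing global links. With $\sigma$ and $\rho$ as above, the expected load is at most $(\sigma+\rho)\,p/s$ on a leaf-spine sub-link and at most $(\sigma+\rho)\,lp/(sh)$ on a global sub-link.
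\end{property}

\begin{proof}
In the proof of \eqref{eq_walk}, a leaf now divides $p$ units among $s$ up sub-links. Each spine divides $lp/s$ units among $h$ global sub-links. It then receives $lp/s$ units from the global layer and divides them among $l$ down sub-links. The right side of \eqref{eq_walk} becomes $p/s$ for up and down sub-links and $lp/(sh)$ for global ones, so it is the same for $e$ and $\bar e$. The probabilities in the table become $1$, $1/s$, $1/(sh)$, $1/(sh)$ and $1/(shl)$, and are still unchanged by reversal. The rest of the argument is the same.
\end{proof}

\section{Conclusion}\label{sec_conclusion}

We have given a short proof of the theorem of \cite{URD} that a max-host Dragonfly+ with Valiant routing is at most 2:1 oversubscribed in expectation, provided that hosts send and receive at most line rate. The two units of load are the two halves of a route. One is limited by what the hosts send and the other by what they receive, which also explains the bound $\sigma+\rho$. The wiring does not affect the bound, because the walk loads all sub-links equally under any wiring.

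All our statements concern expected offered load. The high probability bounds and the flow completion times studied in \cite[Section V]{URD} are separate questions, which we have not treated.

\end{document}
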